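\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TE}{\mathcal{T}}
\newcommand{\TEE}{\widehat{\mathcal{T}}}
\newcommand{\spm}{\sideset{}{^{\pm}}\sum}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\begin{document}

\title{Critical History Lengths for the Transfer Entropy Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite-state processes the plug-in estimator of transfer entropy is a scaled log-likelihood ratio, with an asymptotic $\chi^2$ null distribution when the number of lags $k$ is fixed. We determine how fast $k$ may grow with the sample size $n$. For a class of stationary processes with feedback, we find the mean of the statistic to within a power of $\log n$. We show that, under the null hypothesis and under local alternatives, the statistic follows a $\chi^2$ law translated by an explicit amount, provided most histories are well sampled. For a positive Markov chain with zero transfer entropy this gives three sharp exponents $\gamma_1>\gamma_2\ge\gamma_3$, all derived from one spectral radius. On the exponential scale, the usual $\chi^2$ law holds from $n=e^{\gamma_1k}$ onwards, the translated law from $n=e^{\gamma_2k}$, and consistency from $n=e^{\gamma_3k}$. The translation can be estimated from the data, which gives a valid test where the usual test rejects a true null hypothesis with probability tending to one.
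\end{abstract}

Transfer entropy (TE), introduced by Schreiber \cite{Schreiber}, measures how much the past of one process adds to the prediction of another. Barnett and Bossomaier \cite{BB} identified its maximum likelihood estimator with a log-likelihood ratio, and deduced consistency and an asymptotic $\chi^2$ distribution. For finite state spaces their theorem applies to the ordinary plug-in estimator. Kontoyiannis and Skoularidou \cite{KS} proved a $\chi^2$ null limit, and a Gaussian limit under fixed alternatives, for the closely related directed information of Markov chains with positive transitions. Chains of variable but bounded memory are treated in \cite{Izzi}. All these results hold the history length fixed as the sample grows. This Letter extends the finite-state case of the theorem in \cite{BB} to growing history lengths, and finds the exact rates of growth at which its conclusions break down.

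The question matters because the number of degrees of freedom is exponential in the history length, so a few lags already make it comparable with a power of the sample size. For growing histories, Santana and Ferreira \cite{SF} have recently proved concentration inequalities and consistency for the plug-in TE, and there is a central limit theorem on the scale $n^{-1/2}$ for conditional entropy \cite{GGG}. These do not give the null distribution, which lives on a finer scale. Kirkley \cite{Kirkley} addresses sparse counts by modifying the measure. Normal limits for likelihood ratios with many cells are classical for \emph{independent} observations \cite{Morris,Koehler}, as is the condition that the dimension be $o(n^{2/3})$ for a $\chi^2$ approximation \cite{Portnoy}; overlapping blocks of a uniform iid sequence are considered in \cite{Rukhin}. In our problem the windows overlap, the target may drive the source, and the cell probabilities differ by exponential factors. The last feature changes the critical sample size itself.

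We begin with notation. Let $W_t=(X_t,Y_t)$, $t\in\mathbb Z$, be stationary, where $X_t$ and $Y_t$ take $a\ge2$ and $b\ge2$ values, and put $q=ab$. We observe $W_{1-k},\dots,W_n$. Write $C_t=(W_{t-k},\dots,W_{t-1})$ for the joint history and $U_t=(X_{t-k},\dots,X_{t-1})$ for the history of the target, with generic values $c$ and $u$. A \emph{word} $w$ is an expression $c$, $cx$, $u$ or $ux$. It occurs at time $t$ if $C_t=c$, if $(C_t,X_t)=(c,x)$, and so on. Let $\pi_w$ be its probability, $N_w$ its number of occurrences in $1\le t\le n$, and $\mu_w=n\pi_w$. The symbol $\sum^\pm$ denotes a sum over all words, with sign $+$ for $cx$ and $u$, and sign $-$ for $c$ and $ux$. With $\varphi(z)=z\log z$, the $k$-lag TE from $Y$ to $X$ and its plug-in estimator $\TEE$ are given by
\[
\TE=\spm_w\varphi(\pi_w),\qquad G\equiv2n\TEE=2\spm_w\varphi(N_w).
\]
The distribution assigned to $G$ in \cite{BB} is $\chi^2(d;\lambda)$, with degrees of freedom and non-centrality
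\[
d=\spm_w1=(a-1)(q^k-a^k),\qquad \lambda=2n\TE .
\]
Put $p_{cx}=\pi_{cx}/\pi_c$, $p_{ux}=\pi_{ux}/\pi_u$ and $\ell_{cx}=\log(p_{cx}/p_{ux})$, where $u$ is the $X$-part of $c$. Then
\begin{equation}\label{eq:dec}
G=2L+\sum_cg_c-\sum_ug_u,\qquad L=\sum_{c,x}N_{cx}\ell_{cx},\qquad
g_c=2\sum_xN_{cx}\log\frac{N_{cx}}{N_cp_{cx}},
\end{equation}
with $g_u$ defined like $g_c$. Note that $g_c,g_u\ge0$, that $\E L=n\TE$, and that $L=0$ if $\TE=0$.

Throughout, $k\le K\log n$ for a constant $K$, and the following conditions hold.
\begin{itemize}
\item[(A1)] Given the past, every value of $W_t$ has probability at least $1/K$.
\item[(A2)] $\Prob(E\cap F)\le K\Prob(E)\Prob(F)$ whenever $E$ depends on $(W_t)_{t<0}$ and $F$ on $(W_t)_{t\ge0}$.
\item[(A3)] There are iid variables $\xi_t$ and functions $\Phi_m$ such that, for all $t$ and $m$,
\[
\Prob\big(W_t\ne\Phi_m(\xi_{t-m},\dots,\xi_t)\big)\le Ke^{-m/K}.
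\]
\end{itemize}
Condition (A3) is the kind of representation supplied by coupling from the past \cite{CFF}. The joint process need not be Markov. Its law may vary with $n$, so our estimates are uniform for given $K$. We call a quantity \emph{negligible} if it is $O(n^{-j})$ for every $j$, and write $A\lesssim B$ if $A\le(\log n)^{O(1)}B$ up to a negligible term. There are $n^{O(1)}$ words, and by (A1) we have $\pi_w\ge n^{-O(1)}$ and $p_{cx},p_{ux}\ge1/K$.

Take $m=\lceil(\log n)^2\rceil$ and replace each $W_t$ by $\Phi_m(\xi_{t-m},\dots,\xi_t)$. The sample is altered with negligible probability, so the means and variances of statistics of size $n^{O(1)}$ are altered negligibly. We make this replacement in deriving \eqref{eq:box} and the two Propositions below. The words at time $t$ then depend only on $\xi_{t-J+1},\dots,\xi_t$, where $J=k+m+1\lesssim1$.

Splitting time into residue classes modulo $J$ writes $N_w$ as $J$ sums of independent indicators. By Bernstein's inequality, such a sum with mean $\nu$ deviates by more than $\sqrt{2m\nu}+m$ with probability at most $2e^{-m}$. Hence, outside an event of negligible probability,
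\begin{equation}\label{eq:box}
|N_w-\mu_w|\le\Lambda(1+\sqrt{\mu_w})\quad\text{for all }w,\qquad\Lambda\equiv(\log n)^5 .
\end{equation}

Consider next a statistic $F=\sum_cF_c$, where $F_c$ is a function of size $n^{O(1)}$ of the counts $(N_{cx})_x$. Say that $F_c$ has \emph{increments at most} $\omega_c$ if raising one count by one, within the ranges \eqref{eq:box}, changes it by at most $\omega_c$. Let a superscript $(s)$ indicate that $\xi_s$ has been resampled. Resampling affects only the words at times $s\le t<s+J$. If both samples satisfy \eqref{eq:box}, their count vectors are joined by a coordinatewise monotone path within those ranges, so
\[
|F-F^{(s)}|\le\sum_{s\le t<s+J}\big(\omega_{C_t}+\omega_{C_t^{(s)}}\big).
\]
The Efron--Stein inequality \cite{Steele} states that $\Var F\le\frac12\sum_s\E(F-F^{(s)})^2$. By Cauchy--Schwarz the right side is $O(J^2n\,\E\omega_{C_1}^2)$ plus a negligible term, and we have

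\begin{prop}\label{prop:var}
If $F_c$ has increments at most $\omega_c$, then $\Var\sum_cF_c\lesssim\sum_c\mu_c\omega_c^2$. The same holds with $u$ in place of $c$. \qed
\end{prop}

\noindent The increments of $g_c$ are always $O(\log n)$. If $\mu_c\ge\Lambda^3$, then in the ranges \eqref{eq:box}
\begin{equation}\label{eq:grad}
\frac{\partial g_c}{\partial N_{cx}}=2\log\frac{N_{cx}}{N_cp_{cx}}
=\frac{2(N_{cx}-N_cp_{cx})}{\mu_{cx}}+O\Big(\frac{\Lambda^2}{\mu_c}\Big)
=O\Big(\frac{\Lambda}{\sqrt{\mu_c}}\Big).
\end{equation}
For $g_c$ we may therefore take $\mu_c\omega_c^2\lesssim\min(1,\mu_c)$, and similarly for $g_u$.

To compute the mean we compare each count with a Poisson variable, using local dependence as in Chen's method \cite{Chen}. Let $\Pi_\nu$ denote a Poisson variable of mean $\nu$. Fix a word, drop it from the notation, and let $I_t$ indicate its occurrence at time $t$. For $0\le\tau\le1$ put
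\[
N(\tau)=\sum_{t=1}^nB_tI_t+\Pi_{(1-\tau)\mu},
\]
where the $B_t$ are Bernoulli$(\tau)$, and all the new variables are independent of each other and of the process. With $\nabla\varphi(j)=\varphi(j+1)-\varphi(j)$,
\[
\frac{d}{d\tau}\E\varphi(N(\tau))=\sum_{t=1}^n
\Big\{\E\big[I_t\nabla\varphi(N(\tau)-B_tI_t)\big]-\pi\,\E\nabla\varphi(N(\tau))\Big\}.
\]
If we delete from $N(\tau)$ all terms $B_sI_s$ with $|s-t|<J$, what remains is independent of $I_t$, and the $t$-th bracket vanishes. Since $0\le\nabla^2\varphi(j)\le2/(j+1)$, each deleted occurrence changes $\nabla\varphi$ by at most $2/(1+\Pi_{(1-\tau)\mu})$. Also $\E(1+\Pi_\nu)^{-1}\le2/(1+\nu)$. The derivative is thus bounded in absolute value by
\[
\frac{8n}{1+(1-\tau)\mu}\Big(J\pi^2+\sum_{j=1}^{J-1}\E I_0I_j\Big),
\]
and integration over $\tau$ gives
\begin{equation}\label{eq:poi}
|\E\varphi(N)-\E\varphi(\Pi_\mu)|\lesssim\pi+\sum_{j=1}^{J-1}\Prob(I_j=1\mid I_0=1).
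\end{equation}
The right side may be evaluated for the original process. We claim that for each $j$ the conditional probabilities sum to $O(1)$ over all words. For a word $c$ and $j\ge k$, (A2) bounds the conditional probability by $K\pi_c$. For $j<k$ it vanishes unless $c$ has period $j$. Such a word is determined by its last $j$ letters, and (A2) gives the bound $K$ times the probability of those letters. In both cases the sum over $c$ is at most $K$. The same argument applies to the words $u$. Passing to $cx$ or $ux$ costs at most a factor $aK$, because $\pi_{cx}\ge\pi_c/K$ and $\pi_{ux}\ge\pi_u/K$. This proves

\begin{prop}\label{prop:mean}
$\displaystyle\sum_w\big|\E\varphi(N_w)-\E\varphi(\Pi_{\mu_w})\big|\lesssim1$. \qed
\end{prop}

\noindent Treating block counts as Poisson is a familiar working hypothesis in entropy estimation \cite{SG}. Proposition~\ref{prop:mean} shows that its total error is only a power of $\log n$, although the number of words may be a power of $n$.

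We now define the \emph{translation}
\begin{equation}\label{eq:beta}
\beta\equiv\spm_w\big(\psi(\mu_w)-1\big),\qquad
\psi(\mu)\equiv2\E\varphi(\Pi_\mu)-2\varphi(\mu)=2\mu\,\E\log\frac{\Pi_\mu+1}{\mu}.
\end{equation}
The function $\psi$ satisfies
\begin{equation}\label{eq:psi}
0\le\psi(\mu)\le2\mu\log(1+1/\mu),\qquad|\mu\psi'(\mu)|\le4,\qquad
\psi(\mu)=1+\frac1{6\mu}+O(\mu^{-2})\ \ (\mu\to\infty).
\end{equation}
The first statement is Jensen's inequality. For the second, $\mu\psi'=\psi+2\mu(\mu v-1)$, where $v=\E\log(1+1/(\Pi_\mu+1))$ lies between $1/(\mu+2)$ and $1/\mu$. The third follows by Taylor expansion of $\varphi$ about $\mu$, and corresponds to the classical correction of Williams \cite{Williams}.

\begin{theo}\label{theo:law}
Assume (A1)--(A3) and $k\le K\log n$.
\begin{itemize}
\item[(a)] $|\E G-\lambda-d-\beta|\lesssim1$ and $\Var(G-2L)\lesssim\sum_c\min(1,\mu_c)$.
\item[(b)] Let $k\to\infty$, and suppose that the law of $X_t$ given the whole joint past depends only on $C_t$. If, for some $\eps>0$,
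\begin{equation}\label{eq:cond}
q^{-k}\sum_c\min(1,1/\mu_c)\le n^{-\eps}\qquad\text{and}\qquad
\eta\equiv\max_{c,x}|\ell_{cx}|\le n^{-\eps},
\end{equation}
then
\[
\sup_z\big|\Prob(G-\beta\le z)-\Prob(\chi^2(d;\lambda)\le z)\big|\to0 .
\]
\end{itemize}
\end{theo}

\noindent The Markov hypothesis in (b) is the partial model of \cite{BB}. Under the null hypothesis $\eta=\lambda=0$.

Theorem~\ref{theo:law}a follows from Proposition~\ref{prop:mean}, since $\lambda=2\sum^\pm\varphi(\mu_w)$, and from Proposition~\ref{prop:var} with \eqref{eq:dec} and \eqref{eq:grad}, since $\sum_u\min(1,\mu_u)\le\sum_c\min(1,\mu_c)$.

For Theorem~\ref{theo:law}b, put $\sigma^2=2d+4\lambda$. Every cumulant of $\chi^2(d;\lambda)$ is $O(\sigma^2)$ and $d\to\infty$, so this distribution is asymptotically normal whatever $\lambda$ is. It suffices to show that $(G-\lambda-d-\beta)/\sigma$ is asymptotically standard normal. We may take $\eps<1$. Call $c$ \emph{heavy} if $\mu_c\ge n^{\eps/2}$ and \emph{light} otherwise. By \eqref{eq:cond} there are at most $n^{-\eps/2}q^k$ light histories.

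We use a standard device from inference for Markov chains \cite{Billingsley}. Let $V_{c,i}$ be the value of $X_t$ at the $i$-th time $t\ge1$ with $C_t=c$; these times are finite by (A1). The $V_{c,i}$ are independent, with laws $(p_{cx})_x$. Indeed, given finitely many pairs $(c,i)$ and values $x_{c,i}$, the product of $\one\{V_{c,i}=x_{c,i}\}/p_{cx_{c,i}}$ over the pairs revealed by time $t$ is a bounded martingale, so its limit has mean one. Define vectors in $\mathbb R^a$ by
\[
e_{c,i}=\Big(\frac{\one\{V_{c,i}=x\}-p_{cx}}{\sqrt{p_{cx}}}\Big)_x,\qquad S_c(j)=\sum_{i\le j}e_{c,i}.
\]
The $e_{c,i}$ are bounded and centred. Their covariance is the projection of rank $a-1$ orthogonal to $(\sqrt{p_{cx}})_x$. Put
\[
Q_c=\frac2{\mu_c}\sum_{i\le N_c}\langle S_c(i-1),e_{c,i}\rangle
=\sum_x\frac{(N_{cx}-N_cp_{cx})^2-N_{cx}(1-p_{cx})}{\mu_{cx}},
\]
and let $Q$ be the sum of $Q_c$ over heavy $c$. The first expression is a sum of martingale differences in time, so $\E Q=0$.

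The first step is to show that
\begin{equation}\label{eq:quad}
G-2L=d+\beta+Q+o_P(\sqrt d).
\end{equation}
Suppose that $k\ge(\log\log n)^2$, so that $2^k$ exceeds every power of $\log n$. We have $\partial Q_c/\partial N_{cx}=2(N_{cx}-N_cp_{cx})/\mu_{cx}+O(1/\mu_c)$. By \eqref{eq:grad}, $g_c-Q_c$ has increments $\lesssim1/\mu_c$ for heavy $c$. Proposition~\ref{prop:var} gives
\[
\Var\Big(\sum_cg_c-Q\Big)\lesssim\sum_{c\text{ heavy}}\frac1{\mu_c}+\#\{c\text{ light}\}\le2n^{-\eps/2}q^k,
\qquad\Var\sum_ug_u\lesssim a^k .
\]
Both variances are $o(d)$. The mean is supplied by Theorem~\ref{theo:law}a, and \eqref{eq:quad} follows.

Suppose instead that $k<(\log\log n)^2$. There are then $n^{o(1)}$ words and all $\mu_w\ge n^{1-o(1)}$, so every history is heavy and $\beta\to0$. On the event \eqref{eq:box}, Taylor expansion gives
\[
g_c=\sum_x\frac{(N_{cx}-N_cp_{cx})^2}{\mu_{cx}}+O(n^{-1/3})=Q_c+a-1+O(n^{-1/3}),
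\]
and the first equality also holds for $u$. Introduce the martingales
\[
R_{ux}(t)=\sum_{s=1}^t\one\{U_s=u\}\big(\one\{X_s=x\}-p_{C_sx}\big).
\]
Summing over the $c$ with $X$-part $u$, we have on \eqref{eq:box}
\[
N_{ux}-N_up_{ux}-R_{ux}(n)=\sum_c(N_c-\mu_c)(p_{cx}-p_{ux})=O(n^{1/2-\eps+o(1)}).
\]
Hence $\sum_ug_u=\sum_{u,x}R_{ux}(n)^2/\mu_{ux}+o_P(1)$. Expand each square. On \eqref{eq:box} the squared increments contribute $\sum_{u,x}(1-p_{ux})+o(1)=(a-1)a^k+o(1)$. The cross terms of $R_{ux}(n)^2$ form a martingale with variance at most $4\E[N_u\max_{t\le n}R_{ux}(t)^2]$, which is $O(\mu_u^2)$ by \eqref{eq:box} and Doob's inequality. For different $u$ these martingales move at different times, and so are orthogonal. Thus $\sum_ug_u=(a-1)a^k+O_P(a^{k/2})$, and \eqref{eq:quad} holds in this case too.

The second step treats $L$. Put $T_c=\sum_xp_{cx}\ell_{cx}\in[0,\eta]$ and $\theta_c=(\sqrt{p_{cx}}\,(\ell_{cx}-T_c))_x$. The vector $\theta_c$ is orthogonal to $(\sqrt{p_{cx}})_x$, and
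\[
L=\sum_cN_cT_c+\sum_c\langle\theta_c,S_c(N_c)\rangle .
\]
The first sum has mean $\lambda/2$, and by Proposition~\ref{prop:var} its variance is $\lesssim\eta\lambda$, hence $o(\sigma^2)$. In the second sum the light histories contribute a martingale of variance $\sum_{c\text{ light}}\mu_c|\theta_c|^2\le\eta^2q^k=o(d)$. Expanding the identity $\sum_xp_{cx}e^{-\ell_{cx}}=1$ gives $|\theta_c|^2=2T_c(1+O(\eta))$, so
\[
\lambda'\equiv\sum_{c\text{ heavy}}\mu_c|\theta_c|^2=\lambda+o(\sigma^2).
\]
Together with \eqref{eq:quad} we obtain
\begin{equation}\label{eq:H}
G-\lambda-d-\beta=\sum_{c\text{ heavy}}H_c(N_c)+o_P(\sigma),
\end{equation}
where $H_c(j)=\sum_{i\le j}\zeta_{c,i}$ and $\zeta_{c,i}=2\langle\theta_c+S_c(i-1)/\mu_c,\,e_{c,i}\rangle$.

The third step replaces all the random indices $N_c$ by $n_c=\lfloor\mu_c\rfloor$ at once, in the spirit of Anscombe's theorem \cite{Anscombe}. Because of feedback, $N_c$ may depend on the whole array $(V_{c,i})$, but the replacement errors are orthogonal. If $i(t)$ counts the visits to $C_t$ up to and including time $t$, then
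\[
\sum_{c\text{ heavy}}\big(H_c(N_c)-H_c(n_c)\big)
=\sum_{t\ge1:\ C_t\text{ heavy}}\big(\one\{t\le n\}-\one\{i(t)\le n_{C_t}\}\big)\,\zeta_{C_t,i(t)} .
\]
The coefficient at time $t$ is known at time $t-1$, so the terms are martingale differences. At most $2n$ of them are nonzero, and each is $O(n)$. The second moment of the sum is therefore the expected sum of squares. History $c$ has $|N_c-n_c|$ nonzero coefficients. Outside an event of negligible probability, this number is $\lesssim\sqrt{\mu_c}$ by \eqref{eq:box}, and $\max_{i\le2\mu_c}|S_c(i)|^2\lesssim\mu_c$ by Hoeffding's inequality. The second moment is thus
\[
\lesssim\sum_{c\text{ heavy}}\sqrt{\mu_c}\,\big(|\theta_c|^2+1/\mu_c\big)\le n^{-\eps/4}(\lambda'+q^k),
\]
and hence $o(\sigma^2)$.

For the last step, the variables $H_c(n_c)$ are independent and centred, with
\[
H_c(n_c)=2\langle\theta_c,S_c(n_c)\rangle+\frac1{\mu_c}\Big(|S_c(n_c)|^2-\sum_{i\le n_c}|e_{c,i}|^2\Big).
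\]
Let $Z_c$ be centred Gaussian with the covariance of $e_{c,1}$. The laws $(p_{cx})_x$ lie in a compact set, and $S_c(n_c)/\sqrt{\mu_c}$ has bounded sixth moments. By the central limit theorem we can therefore couple it with $Z_c$ so that their $L^4$ distance tends to zero uniformly over heavy $c$. We do this independently for different $c$. Also $\mu_c^{-1}\sum_{i\le n_c}|e_{c,i}|^2\to a-1$ uniformly in $L^2$. So $H_c(n_c)$ differs from
\[
H_c^*=|Z_c+\sqrt{\mu_c}\,\theta_c|^2-(a-1)-\mu_c|\theta_c|^2
\]
by a centred variable of variance $o(1)(1+\mu_c|\theta_c|^2)$. By independence the total difference is $o_P(\sigma)$. Finally, $\sum_{c\text{ heavy}}H_c^*$ is a centred $\chi^2(d';\lambda')$ variable with $d'=(a-1)\#\{c\text{ heavy}\}\sim d$. It is asymptotically normal with variance $2d'+4\lambda'\sim\sigma^2$, and \eqref{eq:H} completes the proof. \qed

\medskip

The assumptions hold for any stationary Markov chain $W$ of finite order $r$ whose transition probabilities are all at least $\delta>0$. Condition (A2) holds with $K$ the reciprocal of the smallest probability of an $r$-block. For (A3), generate the chain from uniform variables $\xi_t$ so that one fixed letter is produced whenever $\xi_t\le\delta$. A run of $r$ such values erases the past.

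For these chains the range of validity can be found exactly. Take the transition matrix on $r$-blocks, raise each nonzero entry to the power $-s$, and let $P(s)$ be the logarithm of the spectral radius. By Perron--Frobenius theory $P$ is analytic and convex, and for each real $s$
\begin{equation}\label{eq:A}
A_k(s)\equiv\sum_c\pi_c^{-s}\asymp e^{kP(s)} .
\end{equation}
Moreover $P(-1)=0$, $P(0)=\log q$, and $P'(-1)$ is the entropy rate of $W$. Define
\begin{equation}\label{eq:gamma}
\gamma_1=\min_{0<s\le1}\frac{P(s)-\frac12\log q}{s},\qquad\gamma_2=P'(0),\qquad\gamma_3=P'(-1).
\end{equation}
Convexity gives $\gamma_1>\gamma_2\ge\log q\ge\gamma_3$. For a real number $y$, let
\[
\Delta(y)=\sup_z\big|\Prob(G-y\le z)-\Prob(\chi^2(d)\le z)\big|,
\]
so that $\Delta(0)$ is the error of the usual approximation.

\begin{theo}\label{theo:sharp}
Let $W$ be a fixed stationary Markov chain of finite order with positive transitions, in which the law of $X_t$ given the past does not depend on the past of $Y$. Let $k\to\infty$, and put $\underline\gamma=\liminf k^{-1}\log n$.
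\begin{itemize}
\item[(a)] If $\underline\gamma>\gamma_1$, then $\Delta(0)\to0$. For every $\gamma<\gamma_1$ there are sample sizes $n_k\ge e^{\gamma k}$ along which $\Delta(0)\to1$. If $P'(1)<\min(\gamma_1,\underline\gamma)$, then $\Delta(0)\to0$ if and only if $ne^{-\gamma_1k}\to\infty$.
\item[(b)] If $\underline\gamma>\gamma_2$, then $\Delta(\beta)\to0$. If $k^{-1}\log n\to\gamma\in(0,\gamma_2)$, then no translation works: $\liminf\,\inf_y\Delta(y)\ge\frac12$.
\item[(c)] If $\underline\gamma>\gamma_3$, then $\TEE\to0$ in probability. The entropy rate $h_X$ of $X$ satisfies $0<h_X<\gamma_3$, and if $k^{-1}\log n\to\gamma\in(h_X,\gamma_3)$, then $\TEE\to h_X$ in probability.
\end{itemize}
\end{theo}

\noindent We prove (b) first. Suppose that $n\ge e^{\gamma k}$ with $\gamma>\gamma_2$, and choose $s\in(0,1]$ with $P(s)-\log q<s\gamma$. By \eqref{eq:A},
\[
q^{-k}\sum_c\min(1,1/\mu_c)\le q^{-k}n^{-s}A_k(s)=O\big(n^{-s+(P(s)-\log q)/\gamma}\big),
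\]
so Theorem~\ref{theo:law}b applies. If instead $k^{-1}\log n\to\gamma\in(0,\gamma_2)$, choose a small $s>0$ with $s\gamma+P(-s)<\log q$. Theorem~\ref{theo:law}a gives $\Var G\lesssim n^sA_k(-s)$, whence $\Var G=o(d)$. Thus $G$ concentrates on an interval of length $o(\sqrt d)$. Every such interval has vanishing $\chi^2(d)$ probability, which proves (b).

By (b), whenever $\underline\gamma>\gamma_2$ we have $\Delta(0)\to0$ exactly when $\beta/\sqrt d\to0$, and $\Delta(0)\to1$ when $|\beta|/\sqrt d\to\infty$. Part (a) therefore concerns the size of $\beta$. Write $\beta_k(\nu)=\sum^\pm(\psi(\nu\pi_w)-1)$ for real $\nu>0$. For $s\ge0$ we have
\[
aA_k(s)\le\sum_{c,x}\pi_{cx}^{-s}\le aK^sA_k(s),\qquad\sum_u\pi_u^{-s}\le b^{-k}A_k(s),
\]
and the sum over the words $ux$ is at most $aK^s$ times the sum over $u$. Hence, for large $k$,
\begin{equation}\label{eq:B}
B_k(s)\equiv\spm_w\pi_w^{-s}\asymp\sum_w\pi_w^{-s}\asymp e^{kP(s)} .
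\end{equation}
By \eqref{eq:psi}, $|\psi(\mu)-1|=O(\min(1,1/\mu))$, so
\begin{equation}\label{eq:up}
|\beta_k(\nu)|=O\big(\nu^{-s}e^{kP(s)}\big)\qquad(0\le s\le1).
\end{equation}
Let $s_*$ attain the minimum in \eqref{eq:gamma}. Since $d\asymp q^k$, we get $|\beta|/\sqrt d=O((e^{\gamma_1k}/n)^{s_*})$, which proves the first claim of (a). The first-order condition at $s_*$ is $P'(s_*)\le\gamma_1$, with equality if $s_*<1$. There are two cases.

Suppose that $P'(1)<\gamma_1$. Then $s_*=1$. By \eqref{eq:psi}, $\psi(\mu)-1=1/(6\mu)+O(\mu^{-1-s})$ for all $\mu>0$ and any $s\in(0,1]$, so
\begin{equation}\label{eq:will}
\beta=\frac{B_k(1)}{6n}+O\big(n^{-1-s}e^{kP(1+s)}\big).
\end{equation}
If $\underline\gamma>P'(1)$ and $s$ is small, the first term dominates, and $\beta/\sqrt d\asymp e^{\gamma_1k}/n$. As $P'(1)\ge\gamma_2$, this proves the third claim. The second follows by taking $n_k=\lceil e^{\gamma'k}\rceil$ with $\max(\gamma,P'(1))<\gamma'<\gamma_1$.

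Suppose now that $P'(1)\ge\gamma_1$. Here we must exclude persistent cancellation in $\beta$, since $\psi-1$ is negative for rare words and positive for frequent ones. We do so with the Mellin transform
\[
M(s)=\int_0^\infty(\psi(\mu)-1)\,\mu^{s-1}\,d\mu .
\]
It is analytic on $(0,1)$, and tends to $-\infty$ as $s\downarrow0$ because $\psi(0+)=0$. Its zeros are therefore isolated. In the present case $P'(s_*)=\gamma_1$, so $P(s)-sP'(s)$ equals $\frac12\log q$ at $s_*$ and $\log q$ at $0$. Thus $P$ is not affine and, being analytic, is strictly convex. We can then choose $s\in(0,s_*)$ near $s_*$ with $M(s)\ne0$, and $\rho>0$, such that
\begin{equation}\label{eq:choice}
P'(s)-\rho>\max(\gamma,\gamma_2),\qquad P(s)-s\big(P'(s)+\rho\big)>\tfrac12\log q .
\end{equation}
A change of variable in each term gives
\[
\int_0^\infty\beta_k(\nu)\,\nu^{s-1}\,d\nu=M(s)B_k(s),
\]
whose absolute value is $\asymp e^{kP(s)}$ by \eqref{eq:B}. Put $\nu_\pm=e^{k(P'(s)\pm\rho)}$ and apply \eqref{eq:up} with exponents $s\pm\tau$. The ranges $\nu>\nu_+$ and $\nu<\nu_-$ contribute $O(\nu_+^{-\tau}e^{kP(s+\tau)})$ and $O(\nu_-^{\tau}e^{kP(s-\tau)})$ to the integral. For small fixed $\tau>0$ both are $o(e^{kP(s)})$. The remaining range has logarithmic length $2\rho k$, so it contains a point $\nu_k$ at which $|\beta_k(\nu_k)|\nu_k^s$ is at least a constant times $e^{kP(s)}/k$. By \eqref{eq:choice}, $|\beta_k(\nu_k)|/\sqrt d\to\infty$. Rounding up to $n_k=\lceil\nu_k\rceil$ changes $\beta_k$ by $O(q^k/\nu_k)=O(1)$, by \eqref{eq:psi}. These sample sizes have $n_k\ge e^{\gamma k}$ and $\underline\gamma>\gamma_2$, which completes (a).

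The threshold in (c) is the one familiar from the estimation of block entropies and block distributions \cite{OW,MS}, and we include it for comparison. By \eqref{eq:psi}, $\psi(\mu)=O(\mu^s)$ for $0<s<1$. Proposition~\ref{prop:mean} then gives $\E G\le\E\sum_cg_c\lesssim1+n^sA_k(-s)$. If $\underline\gamma>\gamma_3$ and $s$ is near $1$, this is smaller than $n$ by a power of $n$, which proves the first claim. Next, $X$ is itself a positive Markov chain, and $\gamma_3-h_X$ is the entropy of $Y_t$ given $X_t$ and the past, which is positive. Let $k^{-1}\log n\to\gamma\in(h_X,\gamma_3)$. The same bound applied to $X$ gives $\sum_ug_u=o_P(n)$, so by the ergodic theorem the empirical entropy of $X_t$ given $U_t$ tends to $h_X$.

It remains to show that the empirical entropy of $X_t$ given $C_t$ tends to zero. It is at most $\log a$ times the fraction of times whose joint history occurs more than once. Fix $\gamma'\in(\gamma,\gamma_3)$. By the Shannon--McMillan theorem, $\pi_{C_t}\le e^{-\gamma'k}$ with probability tending to one. By (A2), the probability that this holds and $C_t$ is repeated in the sample at distance at least $k$ is at most $Kne^{-\gamma'k}$. A repetition at a given smaller distance prescribes $k$ successive letters from their past, so by (A1) such repetitions have total probability at most $2k(1-1/K)^k$. Both bounds tend to zero. \qed

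\medskip

To use Theorem~\ref{theo:sharp}b one must estimate $\beta$, and this does not require knowing the order of the chain. Put $r_n=\lceil\log\log n\rceil$. Give each block of length $\max(k+1,r_n)$ the empirical frequency of its first $r_n$ letters, multiplied by the empirical order-$r_n$ transition probabilities of the remaining letters. Obtain $\hat\pi_w$ by marginalisation, and let $\hat\beta$ be \eqref{eq:beta} with $n\hat\pi_w$ in place of $\mu_w$. Blocks of length $r_n+1$ have probability at least $(\log n)^{-O(1)}$. Once $r_n\ge r$, the bound \eqref{eq:box} for blocks of lengths $r_n$ and $r_n+1$ gives $\max_w|\log(\hat\pi_w/\pi_w)|\lesssim n^{-1/2}$ outside an event of negligible probability. By \eqref{eq:psi}, $|\hat\beta-\beta|\lesssim q^kn^{-1/2}$. This is $o(\sqrt d)$ when $\underline\gamma>\gamma_2$, since $\gamma_2\ge\log q$, and we have

\begin{prop}\label{prop:test}
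In the setting of Theorem~\ref{theo:sharp}, if $\underline\gamma>\gamma_2$, the test that rejects when $G-\hat\beta$ exceeds the upper $\alpha$ quantile of $\chi^2(d)$ has asymptotic size $\alpha$. \qed
\end{prop}

For a uniform iid process $P(s)=(1+s)\log q$, so $\gamma_1=\frac32\log q$ and $\gamma_2=\gamma_3=\log q$. We recover the condition $d=o(n^{2/3})$ known from independent sampling.

All three exponents differ in the binary example of \cite{BB}. Under its null model the $X_t$ are fair coins, and $Y_t$ copies $X_{t-1}$ with probability $0.6$ and is otherwise a fair coin. Every row of the transition matrix is a permutation of $(0.4,0.4,0.1,0.1)$, so $P(s)=\log(2\cdot2.5^s+2\cdot10^s)$ and $e^{P'(1)}\approx7.58$. There are $4^k$ histories, and
\[
e^{\gamma_1}=12.5,\qquad e^{\gamma_2}=5,\qquad e^{\gamma_3}\approx3.30 .
\]
Here $A_k(1)=16\cdot25^{k-1}$ and $B_k(1)\sim3A_k(1)$. For $\underline\gamma>P'(1)$, \eqref{eq:will} shows that the null distribution is displaced by
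\[
\frac{\beta}{\sqrt{2d}}\sim\frac{4\sqrt2}{25}\,\frac{12.5^k}{n}
\]
standard deviations. The smallest expected count is of order $n10^{-k}$. At $n=11^k$, therefore, \emph{every} expected count tends to infinity, and yet the usual test rejects the true null hypothesis with probability tending to one. At $n=6^k$ exponentially many expected counts tend to zero, and the test of Proposition~\ref{prop:test} still has the correct limiting size.

The same family shows that some restriction to local alternatives is needed in Theorem~\ref{theo:law}b. Let the $Y_t$ be fair coins, and let $X_t$ copy $Y_{t-1}$ with probability $0.4$ and otherwise be a fair coin. Then $L$ is a sum of $n$ iid terms equal to $\log1.4$ or $\log0.6$, with variance $0.21\log^2(7/3)\approx0.151$, whereas $2\TE\approx0.165$. By Theorem~\ref{theo:law}a, if $4^k\le n^{1-\eps}$ then $G$ is asymptotically normal with variance about $0.151\times4n$. The variance of $\chi^2(d;\lambda)$ is about $0.165\times4n$. The discrepancy is present for fixed $k$ too, in agreement with \cite{KS}, so the non-central law of \cite{BB} should also be read as a statement about local alternatives.

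In summary, the likelihood ratio theory of the plug-in TE extends to history lengths proportional to $\log n$, and under the null hypothesis it fails in three stages. First the $\chi^2$ distribution acquires a displacement, which can be computed and removed. Then its width becomes wrong, so that no translation helps. Last, the estimator ceases to be consistent. For positive Markov chains the three critical rates are given by \eqref{eq:gamma}.

Finally, two questions are left open. Between $\gamma_3$ and $\gamma_2$, Theorem~\ref{theo:law}a gives the mean of $G$ and a bound on its variance, but we have not identified its limit law. Our arguments also rely on a finite state space, and do not cover the continuous parametric models of \cite{BB}.

\end{document}
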